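\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[english]{babel}
\usepackage{natbib}
\usepackage{enumerate}
\usepackage{hyperref}

\newcounter{result}
\newtheorem{theorem}[result]{Theorem}
\newtheorem{proposition}[result]{Proposition}
\newtheorem{corollary}[result]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A matching market with one middleman\\ and no von Neumann--Morgenstern stable set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Atay, Bahel and Solymosi showed that the non-empty core and the side-optimal core allocations of the assignment game survive the entry of middlemen with unlimited capacity. We show that the existence of von Neumann--Morgenstern stable sets does not. First, we give a market with thirteen buyers, thirteen sellers and a single middleman that has no stable set. Second, for every loopless digraph on $n$ vertices, we construct a market with $4n$ middlemen whose stable sets correspond one-to-one to the kernels of the digraph. Hence, when the number of middlemen is unrestricted, a market can have any finite number of stable sets, deciding whether it has one is NP-hard, and non-existence can hold for an open set of surpluses on a fixed trading network. In all these markets, the core of the associated two-sided assignment game is a stable set.
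\end{abstract}

\section{Introduction}

Suppose that buyers and sellers of indivisible goods, each interested in one trade, are joined by middlemen. A middleman raises the surplus of some buyer-seller pairs and can serve any number of pairs at once, while direct trade remains possible. Money is freely transferable. We ask how much of the cooperative theory of the two-sided market remains valid after this change.

For the two-sided market, \citet{ss71} proved that the core is non-empty and contains a best allocation for each side. They left open whether the market has a solution in the sense of \citet{vnm44}, now called a \emph{stable set}. \citet{sr01} proved that the core itself is stable exactly when the surplus matrix has a dominant diagonal. The general question was settled by \citet{nr13}: every assignment game has a stable set.

The model with middlemen is due to \citet{abs23}. Their main tool is an associated two-sided market, in which every pair obtains the help of its best middleman for free. Through this market they transfer optimal matchings, total balancedness and side-optimal core allocations to their three-sided game. It is natural to hope that stable sets can be transferred as well, at least when the associated market has a stable core.

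For general games with transferable utility, \citet{l68,l69} showed that stable sets may fail to exist, and \citet{ss69} derived from his game an exchange economy with concave utilities and no stable set. These examples are not matching markets. For three-sided assignment games, in which each agent joins at most one triple, \citet{an19} showed that the set used by N\'u\~nez and Rafels need not be stable; this does not exclude other stable sets. Stable sets have also been studied with matchings, rather than imputations, as the objects being compared. \citet{fsw22} obtain hardness results for roommate problems, and \citet{km26} give a non-existence example for job matching outcomes. The algorithmic question of existence for cooperative games goes back to \citet{dp94}.

We obtain two main results. First, one middleman is enough to destroy all stable sets (Theorem~\ref{thm:one}). The market is explicit, and the middleman mediates just two trades in the optimal matching that we use. Deleting her leaves an assignment game, so the number of middlemen is the smallest possible. Second, with more middlemen, stable sets can reproduce the kernels of any loopless digraph (Theorem~\ref{thm:kernel}). The construction uses four middlemen per vertex, and it works for all surpluses in prescribed intervals on a fixed trading network. It follows that non-existence need not rest on ties among the positive surpluses, that every finite number of stable sets occurs, and that existence is NP-hard to decide when the number of middlemen is part of the input (Corollary~\ref{cor}). In both constructions the associated two-sided market has a dominant diagonal. So the transfer fails even in the case most favorable to it.

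Two ideas in the proofs are borrowed. We eliminate imputations by extending the payoffs of a coalition to a core allocation, as in \citet{ks86}. The proof of Theorem~\ref{thm:one} ends with three regions that dominate one another cyclically, which is the device of \citet{l69}. Our contribution there is to produce such regions when the worths of coalitions cannot be chosen freely, but are values of matching problems.

Section~\ref{sec:prel} recalls the solution concepts. Section~\ref{sec:model} presents the markets and describes domination in them. Section~\ref{sec:one} treats the market with one middleman, and Section~\ref{sec:kernel} the correspondence with kernels. Section~\ref{sec:conc} lists some open questions.

\section{Preliminaries}\label{sec:prel}

Let $(N,v)$ be a game with transferable utility (TU game), and write $x(T)=\sum_{i\in T}x_i$ for $x\in\mathbb{R}^N$ and $T\subseteq N$. Singletons will always have worth zero, so an \emph{imputation} is a vector $x\geq0$ with $x(N)=v(N)$. The \emph{core} consists of the imputations with $x(T)\geq v(T)$ for all $T$. We write ``$x'>x$ on $T$'' if $x'_i>x_i$ for every $i\in T$.

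An imputation $x'$ \emph{dominates} an imputation $x$ via a non-empty coalition $T$ if $x'>x$ on $T$ and $x'(T)\leq v(T)$. A set $V$ of imputations is a \emph{stable set} if no member of $V$ dominates another (internal stability) and every imputation outside $V$ is dominated by a member of $V$ (external stability). Core allocations are undominated. Hence a stable set contains the core, and contains nothing that a core allocation dominates. Also, no stable set is a proper subset of another.

Digraphs are finite, non-empty and without parallel arcs. A \emph{kernel} of a loopless digraph is a set $K$ of vertices such that, for every vertex $t$, we have $t\notin K$ if and only if there is an arc $u\to t$ with $u\in K$. Deciding whether a loopless digraph has a kernel is NP-complete \citep{c73}.

\section{Matching markets with middlemen}\label{sec:model}

We use the model of \citet{abs23}, with the assumptions of its arXiv version. The set of agents is $N=B\cup M\cup S$, where $B$, $M$ and $S$ are the buyers, the middlemen and the sellers. Buyers and sellers are \emph{traders}, and a \emph{pair} always consists of a buyer and a seller. A pair $e$ generates the surplus $a_e\geq0$ by trading directly, and $a^{(j)}_e\geq a_e$ by trading through middleman $j$. The worth $v(T)$ is the largest total surplus of a family of trades among members of $T$ in which no trader appears twice. A middleman may appear any number of times. The stable sets of the market are those of $(N,v)$.

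The \emph{associated two-sided market} has the surpluses $a^*_e=\max_{j\in M}a^{(j)}_e$. It has a \emph{dominant diagonal} if the traders can be partitioned into pairs so that the entry of each of these pairs is maximal in its row and in its column. In that case its core is its unique stable set \citep{sr01}.

We first record that middlemen do no harm if they add nothing to the worth of the grand coalition.

\begin{proposition}
If $v(N)=v(B\cup S)$, then the market has a stable set.
\end{proposition}

\begin{proof}
The subgame on $B\cup S$ is an assignment game, so it has a stable set $V$ \citep{nr13}. Extend its members by zero payoffs to the middlemen. The resulting set is internally stable, and it dominates every other imputation that pays the middlemen nothing. If $x(M)>0$, share $x(M)$ equally among the traders to obtain $\tilde x>x$ on $B\cup S$. If $\tilde x\in V$, it dominates $x$ via $B\cup S$. Otherwise a member of $V$ dominates $\tilde x$, and hence $x$.
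\end{proof}

Our constructions have the following special form.

\begin{definition}
A \emph{network market} is given by a list of pairs. Each listed pair $e$ has a surplus $w_e>0$ and is either \emph{direct} or \emph{mediated} by one specified middleman. If $e$ is direct, then $a_e=a^{(j)}_e=w_e$ for all $j$. If $e$ is mediated by $j$, then $a^{(j)}_e=w_e$. All other entries are zero.
\end{definition}

In a network market, the \emph{margin} of a listed pair $e$ at $x$ is $d_e(x)=w_e-x(e)$. For a set $F$ of listed pairs, put $d_F(x)=\sum_{e\in F}d_e(x)$.

\begin{lemma}\label{lem:dom}
In a network market, an imputation $x'$ dominates an imputation $x$ if and only if one of the following holds.
\begin{enumerate}[(i)]
\item For some direct pair $e$, we have $x'>x$ on $e$ and $x'(e)\leq w_e$.
\item For some middleman $j$ and some non-empty set $F$ of disjoint pairs mediated by $j$, we have $x'>x$ on $j$ and on all traders in $F$, and $x'_j\leq d_F(x')$.
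\end{enumerate}
In case (i), $x(e)<w_e$. In case (ii), $x_j<d_F(x)$.
\end{lemma}

\begin{proof}
Each condition gives domination and the stated inequality. Conversely, let $x'$ dominate $x$ via $T$. The worth $v(T)$ is attained by listed pairs, each trading in the listed way. These trades partition $T$ into singletons, direct pairs, and groups formed by a middleman and the pairs she serves. Since $x'(T)\leq v(T)$, some part receives at most the surplus it generates. This part is not a singleton, because $x'>x\geq0$ on $T$.
\end{proof}

In each construction we single out listed pairs that partition the traders, and call them \emph{mated pairs}. The mate of trader $i$ is denoted by $\bar\imath$. The remaining listed pairs are \emph{cross pairs}. A \emph{block} is either a direct mated pair, or a middleman together with the mated pairs that she mediates. Its \emph{value} is the total surplus of its mated pairs. A \emph{division} is a vector $x\geq0$ that pays each block exactly its value. A trader is \emph{rich} if she receives the entire surplus of her mated pair. When we specify the payoff of one member of a direct mated pair in a division, her mate receives the remainder.

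\begin{lemma}\label{lem:core}
Let $x$ be a division with $x(e)\leq w_e$ for every mated pair and $x(e)\geq w_e$ for every cross pair. Then $x$ is in the core. If such an $x$ exists, then every division is an imputation, and every other imputation pays some block less than its value.
\end{lemma}

\begin{proof}
Every direct pair receives at least its surplus. The payoff of a middleman $j$ is the sum of the margins of her mated pairs. These margins are non-negative, and those of her cross pairs are non-positive. Hence $x_j\geq d_F(x)$ for every set $F$ of pairs that she mediates. Summing over the parts in the proof of Lemma~\ref{lem:dom} gives $x(T)\geq v(T)$ for all $T$. The mated pairs generate $x(N)$, so $x(N)=v(N)$. Thus the values of the blocks add up to $v(N)$, which gives the last statement.
\end{proof}

The next example shows the effect on which both constructions rely.

\begin{example}
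There is one middleman $m$. The mated pairs $(b,\bar b)$ and $(\bar s,s)$ are direct, with surplus $2$. The mated pair $(p,\bar p)$ is mediated, with surplus $1$. The only cross pair is $(b,s)$; it is mediated, with surplus $2$.

Core allocations are divisions, and they satisfy $x_b+x_s\geq2$ because the coalition $\{m,p,\bar p,b,s\}$ is worth $3$. This coalition contains a whole block, so no division can use it to dominate another division. Consider the division with $x_m=1$ and $x_b=x_s=0$. It is outside the core. Yet, by Lemma~\ref{lem:dom}, no division dominates it, since none pays the middleman more than $1$. So the core is not stable, although the associated two-sided market has a dominant diagonal.
\end{example}

\section{A market with one middleman and no stable set}\label{sec:one}

Let $\gamma$ be the following network market with one middleman $m$. The index $t$ runs through $\mathbb{Z}_3$, and buyers are written first.

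\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lllr}
\hline
 & trade & pairs & surplus\\
\hline
mated & direct & $(b_t,s_t)$, $(c_t,\bar c_t)$, $(\bar r_t,r_t)$ & 10\\
 & direct & $(c,\bar c)$, $(\bar r,r)$ & 80\\
 & mediated & $P=(p,\bar p)$ & 10\\
 & mediated & $Q=(q,\bar q)$ & 90\\
\hline
cross & direct & $(p,s_t)$ & 8\\
 & mediated & $(c,r)$ & 80\\
 & mediated & $(b_t,r_t)$, $(c_t,s_{t+1})$ & 10\\
 & mediated & $(c_t,r_t)$ & 4\\
\hline
\end{tabular}
\end{center}

There are thirteen buyers and thirteen sellers. The mated pairs form a dominant diagonal of the associated two-sided market, and the middleman's block has value $100$. We call the three pairs $(b_t,r_t)$, $(c_t,r_t)$, $(c_t,s_{t+1})$ \emph{path $t$}. The second is its \emph{middle} pair, and it meets each of the two \emph{outer} pairs.

\begin{theorem}\label{thm:one}
The market $\gamma$ has no stable set.
\end{theorem}

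For the rest of the section, suppose that $V$ is a stable set of $\gamma$. Let $D$ be the set of divisions with $x_p+x_{s_t}\geq8$ for all $t$. A member of $D$ pays every direct pair at least its surplus, so it can be dominated only as in Lemma~\ref{lem:dom}(ii).

\begin{lemma}\label{lem:D}
All divisions are imputations, and $V\subseteq D$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:core} provides two families of core allocations:
\begin{enumerate}[(A)]
\item the convex combinations of the division in which all buyers are rich and the division in which all sellers are rich;
\item the members of $D$ with $x(P)\leq10$ and $x(Q)\leq90$ in which $c$, $r$ and all $c_t$, $r_t$ are rich.
\end{enumerate}
In particular, divisions are imputations. We show that every imputation $x\notin D$ is dominated by a member of (A) or (B).

Family (A) realizes every split of the surplus of a given direct mated pair. So if $x$ underpays such a pair, it is dominated from (A).

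Suppose that $x$ underpays the middleman's block, that is, $x_m<d_P(x)+d_Q(x)$. Let $F$ consist of those pairs among $P,Q$ whose margin is positive. Then $F\neq\emptyset$ and $x_m<d_F(x)$. Give each trader in $F$ a small amount more than in $x$. If one of $P,Q$ is not in $F$, give it exactly its surplus. Give $m$ the rest of the $100$, and make $c$, $r$ and all $s_t$, $c_t$, $r_t$ rich. The resulting $x'$ is in (B) and has $x'_m=d_F(x')>x_m$, so it dominates $x$.

Finally, suppose that $x$ is a division with $x_p+x_{s_t}<8$. Family (B) contains an $x'$ with $x'_p>x_p$, $x'_{s_t}>x_{s_t}$ and $x'_p+x'_{s_t}=8$, in which $s_{t+1}$ and $s_{t+2}$ are rich. It dominates $x$ via $(p,s_t)$.
\end{proof}

We now restrict attention to
\[
R=\{x\in D: x(P)=0,\ x_m>97\}.
\]
The next lemma shows that $V$ cannot dominate $R$ from outside.

\begin{lemma}\label{lem:R}
Let $x'\in V$ dominate $x\in R$, with $F$ as in Lemma~\ref{lem:dom}(ii). Then $x'\in R$, and $F$ contains neither $P$ nor $Q$.
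\end{lemma}

\begin{proof}
At $x$, the agents $m,q,\bar q$ hold the whole value of their block. They cannot all gain in the division $x'$, so $Q\notin F$. Apart from $(c,r)$, the set $F$ can contain only $P$ and at most two pairs of each path. These contribute at most $70$ to $d_F(x')$. Since $d_F(x')\geq x'_m>97$, the pair $(c,r)$ is in $F$ and has margin above $27$ at $x'$. Thus $x'_c+x'_r<53$.

Suppose that $x'(P)=3\delta>0$. Define $x''\in D$ as follows. The pair $P$ receives nothing, and each of $m,q,\bar q$ receives $\delta$ more than in $x'$. Each of $c,r$ receives more than in $x'$, with $x''_c+x''_r=70$. All $s_t$, $c_t$, $r_t$ are rich. Then
\[
x''_m=100-x''(Q)=d_Q(x'')+d_{(c,r)}(x''),
\]
so $x''$ dominates $x'$.

On the other hand, no member of $D$ dominates $x''$. Indeed, $Q$ cannot be used, for the same reason as above. The only other mediated pairs with a positive margin at $x''$ are $P$ and $(c,r)$, and their margins add up to $20<x''_m$. By Lemma~\ref{lem:D} and external stability, $x''\in V$. This contradicts internal stability.

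Hence $x'(P)=0$. It follows that $P\notin F$ and, as $x'_m>x_m$, that $x'\in R$.
\end{proof}

On $R$, the direct pairs $(p,s_t)$ force $x_{s_t}\geq8$, and therefore $x_{b_t}\leq2$. For $x\in R$, define
\[
u_t(x)=x_{s_t}-8=2-x_{b_t}\in[0,2].
\]
Let $C$ be the coalition of the nine agents $m$, $c$, $r$, $c_t$, $r_t$ ($t\in\mathbb{Z}_3$). Any non-negative payoffs on $C$ with $x_m>97$ and $x(C)\leq100$, together with any $u_0,u_1,u_2\in[0,2]$, occur at some point of $R$: it suffices to give $100-x_m$ to $q$.

\begin{lemma}\label{lem:spine}
\begin{enumerate}[(i)]
\item If $x\in R$ and $u_t(x)=0$ for all $t$, then $x\in V$.
\item If $x\in V\cap R$ and $x(C)<100$, then $u_t(x)>0$ for at most one $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that $x'\in V$ dominates $x$, using the set $F$. By Lemma~\ref{lem:R}, $P,Q\notin F$ and $x'_{b_t}\leq2=x_{b_t}$, so no $b_t$ occurs in $F$. Each path then contributes at most one pair, whose margin at $x$ is at most $4$. Hence $d_F(x)\leq92<x_m$, contrary to Lemma~\ref{lem:dom}.

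(ii) Otherwise $u_t(x)>0$ and $u_{t+1}(x)>0$ for some $t$. Choose $x'\in R$ with $x'>x$ on $C$, with $x'(C)=100$, and with $x'_{b_\ell}=2$ for all $\ell$. By (i), $x'\in V$. The pairs in
\[
F=\{(c,r),\ (b_t,r_t),\ (b_{t+1},r_{t+1}),\ (c_{t+2},r_{t+2})\}
\]
have total surplus $104$, and all their members gain. Moreover,
\[
d_F(x')\geq104-4-x'(C\setminus\{m\})=x'_m.
\]
So $x'$ dominates $x$, a contradiction.
\end{proof}

Consider the three regions
\[
E_t=\{x\in R:\ u_t(x)>0,\ u_{t+1}(x)=u_{t+2}(x)=0,\ x(C)+u_t(x)\leq98\}.
\]
Since $x(C)>97$ on $R$, we have $u_t(x)<1$ on $E_t$.

\begin{lemma}\label{lem:wings}
Let $x\in E_t$.
\begin{enumerate}[(i)]
\item Every $x'\in E_{t+1}$ with $x'>x$ on $C$ dominates $x$, and such an $x'$ exists.
\item If $x'\in V$ dominates $x$, then $x'\in E_{t+1}$ and $x'>x$ on $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $F_t$ consist of $(c,r)$, the two outer pairs of path $t$, and the middle pairs of the other two paths. These pairs have total surplus $108$, and together with $m$ they cover exactly $C\cup\{b_t,s_{t+1}\}$. Thus, for every $x'\in R$,
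\begin{equation}\label{eq:Ft}
d_{F_t}(x')-x'_m=98-x'(C)+u_t(x')-u_{t+1}(x').
\end{equation}

(i) For $x'\in E_{t+1}$, the right side of (\ref{eq:Ft}) is non-negative. Also $x'_{b_t}=2>x_{b_t}$ and $x'_{s_{t+1}}>8=x_{s_{t+1}}$. So $x'$ dominates $x$ whenever $x'>x$ on $C$. To find such a point, raise the payoffs on $C$ slightly, keeping $x'(C)<98$, and set $u_{t+1}(x')=98-x'(C)$ and $u_t(x')=u_{t+2}(x')=0$.

(ii) Let $x'$ use the set $F$. By Lemma~\ref{lem:R}, $x'\in R$ and $P,Q\notin F$. Neither $b_{t+1}$ nor $b_{t+2}$ occurs in $F$, because both already receive $2$. The contributions to $d_F(x)$ are bounded as follows.
\begin{itemize}
\item The pair $(c,r)$ contributes at most $80$.
\item Path $t$ contributes less than $11$ if both outer pairs are used, and less than $9$ otherwise. Indeed, its three margins are at most $8+u_t(x)$, $4$ and $2$.
\item Each other path contributes at most $4$ if its middle pair is used, and at most $2$ otherwise.
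\end{itemize}
If $F\neq F_t$, these bounds give $d_F(x)<97<x_m$, contrary to Lemma~\ref{lem:dom}. So $F=F_t$. Consequently, $x'>x$ on $C$, $u_{t+1}(x')>0$, and $u_t(x')<u_t(x)<1$.

The expression (\ref{eq:Ft}) is non-negative, so $x'(C)<99$. Lemma~\ref{lem:spine}(ii) now gives $u_t(x')=u_{t+2}(x')=0$. Using (\ref{eq:Ft}) again, we get $x'(C)+u_{t+1}(x')\leq98$. Hence $x'\in E_{t+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
The region $E_0$ is non-empty: take $x_m=x(C)=97.5$ and $u_0=0.5$. Such a point either lies in $V$ or, by Lemma~\ref{lem:wings}(ii), is dominated from $V\cap E_1$. So there is an $x\in V\cap E_t$ for some $t$.

By Lemma~\ref{lem:wings}(i), some $y\in E_{t+1}$ with $y>x$ on $C$ dominates $x$. Then $y\notin V$, so some $x'\in V$ dominates $y$. By Lemma~\ref{lem:wings}(ii), $x'\in V\cap E_{t+2}$ and $x'>x$ on $C$.

The same step, applied to $x'$, yields $x''\in V\cap E_{t+4}$ with $x''>x'>x$ on $C$. But $E_{t+4}=E_{t+1}$, so $x''$ dominates $x$ by Lemma~\ref{lem:wings}(i). This contradicts internal stability.
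\end{proof}

\section{Stable sets and kernels}\label{sec:kernel}

The preceding proof uses the fact that the threshold $98$ is the same for the three regions. We now give a construction that needs no equalities among the listed surpluses, and in which all stable sets can be determined.

Let $G$ be a loopless digraph with $n$ vertices, and put $h=25n$. We build a network in four steps.

\begin{enumerate}
\item \emph{Contests.} For each vertex $t$, create buyers $b_t,b'_t$ and sellers $s_t,s'_t$. We call these traders \emph{guarded}. Each forms a direct mated pair with a new mate. List the direct cross pair $e_t=(b_t,s_t)$, the \emph{contest} of $t$.

\item \emph{Guards.} For each guarded trader $i$, create a middleman $g(i)$, her \emph{guard}. The guard mediates a new mated pair $\{p_i,\bar p_i\}$, where $p_i$ is on the same side of the market as $i$. List the direct cross pair $\{p_i,\bar\imath\}$.

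\item \emph{Chains.} For each vertex $t$, let $t_0=t$ and let $t_1,\dots,t_d$ be the vertices with an arc into $t$. Create $d$ new direct mated pairs $(c_1,\bar c_1),\dots,(c_d,\bar c_d)$, used for this vertex only. The \emph{chain} of $t$ is the sequence
\[
(b_t,\bar c_1),\ (c_1,\bar c_2),\ \dots,\ (c_{d-1},\bar c_d),\ (c_d,s_t),
\]
and its $d+1\leq n$ pairs are labeled $t_0,\dots,t_d$ in this order. If $d=0$, the chain is the single pair $(b_t,s_t)$. Belonging to a chain gives a pair no surplus.

\item \emph{Sensors.} The guards of $b'_t$ and $s'_t$ \emph{watch} all chain pairs labeled $t$. The guards of $b_t$ and $s_t$ watch the pair $(b'_t,s'_t)$. For each guard $j$ and each pair $(i,k)$ that she watches, repeat the following $2n$ times. Create a buyer $i^\circ$ and a seller $k^\circ$, called \emph{copies} of the \emph{originals} $i$ and $k$. Each copy forms a direct mated pair with a new mate. List the cross pair $(i^\circ,k^\circ)$, mediated by $j$; it is a \emph{sensor} of $j$. List also two direct cross pairs, one joining $i$ to the mate of $i^\circ$ and one joining $k$ to the mate of $k^\circ$.
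\end{enumerate}

The direct cross pairs of steps 2 and 4 are called \emph{links}. A \emph{$G$-market} is any network market on this list with
\[
w_e\in
\begin{cases}
[h,h+1] & \text{if $e$ is a mated pair},\\
[h-1,h] & \text{if $e$ is a link or a sensor},\\
[5,6] & \text{if $e$ is a contest}.
\end{cases}
\]
It has $4n$ middlemen and $O(n^3)$ traders. The mated pairs form a dominant diagonal of its associated two-sided market. We will often use that a cross pair with a rich member receives at least its surplus.

\begin{theorem}\label{thm:kernel}
For every loopless digraph $G$, the stable sets of every $G$-market are in one-to-one correspondence with the kernels of $G$.
\end{theorem}

Fix a $G$-market. In this section, $D$ denotes the set of divisions that pay every link at least its surplus. A guard is \emph{full} if she receives the whole value of her block. For a guarded trader $i$, put
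\[
L_i=w_{\{i,\bar\imath\}}-w_{\{p_i,\bar\imath\}}\in[0,2].
\]
The links have two consequences for $x\in D$:
\begin{equation}\label{eq:links}
x_i\leq L_i\ \text{ if $g(i)$ is full},\qquad\quad x_{i^\circ}\leq x_i+2\ \text{ if $i^\circ$ is a copy of $i$}.
\end{equation}
Let $\Delta_j(x)$ be the sum of the positive margins of the sensors of guard $j$. Define
\begin{align*}
U&=\{x\in D:\ \text{every guard $j$ is full or has } x_j\geq\Delta_j(x)\},\\
U^0&=\{x\in U:\ x(e_t)\geq w_{e_t}\ \text{for all } t\}.
\end{align*}
We first show that every stable set lies between $U^0$ and $U$, and that only the contests matter within $U$.

\begin{lemma}\label{lem:order}
All divisions are imputations. Every imputation outside $D$ is dominated by a core allocation that belongs to $U^0$.
\end{lemma}

\begin{proof}
Each block contains exactly one mated pair. Order the blocks as follows: those of the guards of buyers; those of the guarded buyers; the pairs $(c_\ell,\bar c_\ell)$ by increasing $\ell$; those of the guarded sellers; and those of the guards of sellers. In each watched pair $(i,k)$, the block of $i$ precedes the block of $k$. For each sensor on this pair, insert the block of $i^\circ$ and then the block of $k^\circ$ between them. Now the buyer's block precedes the seller's block in every cross pair.

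Take a block $X$ and distribute its value arbitrarily among its members. Make the buyer rich in each earlier block, and the seller rich in each later block. Every cross pair then has a rich member outside $X$. So this division is in $U^0$, and it is in the core by Lemma~\ref{lem:core}. Hence divisions are imputations, and every imputation that underpays a block is dominated as claimed.

It remains to treat a division $x$ that underpays a link $e=\{i,k\}$. One member of $e$, say $k$, belongs to no other cross pair: she is one of the traders created in step 2, or the mate of a copy. Choose $x'_i>x_i$ and $x'_k>x_k$ with sum $w_e\leq h$. Use the construction above with $X$ the block of $i$, giving $x'_i$ to $i$. Then $k$ is rich. Lower her payoff to $x'_k$, in favor of her mate. All cross pairs still receive at least their surplus. The result is a core allocation in $U^0$ that dominates $x$ via $e$.
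\end{proof}

Points of $U$ will be built by the following procedure. Suppose that we have split the surplus of every mated pair of steps 1 and 3, and chosen a set $J$ of guards, so that
\begin{enumerate}[(a)]
\item $x_i\leq L_i$ whenever $g(i)\in J$;
\item every pair watched by a guard outside $J$ has a rich member.
\end{enumerate}
Make the guards in $J$ full, and make $p_i$ rich when $g(i)\notin J$. Make a copy rich if her original is rich, and make her mate rich otherwise. We call the resulting division the \emph{completion}. The links $\{p_i,\bar\imath\}$ with $g(i)\in J$ receive at least their surplus by (a), and all other links have a rich member. By (b), $\Delta_j=0$ for $j\notin J$. So the completion lies in $U$.

\begin{lemma}\label{lem:U}
\begin{enumerate}[(i)]
\item If $x'\in D$ dominates $x\in U$, then it does so via a contest.
\item Every imputation outside $U$ is dominated by a member of $U^0$.
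\item Every stable set $V$ satisfies $U^0\subseteq V\subseteq U$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Contests are the only direct pairs that $x$ can underpay. So it suffices to exclude case (ii) of Lemma~\ref{lem:dom}. Suppose that it holds for $j$ and $F$. The mated pair of $j$ is not in $F$, since the members of a block cannot all gain. Hence $x_j<d_F(x)\leq\Delta_j(x)$. Moreover, $j$ is not full at $x$, because $x'_j>x_j$. This contradicts $x\in U$.

(ii) By Lemma~\ref{lem:order}, we may assume that $x\in D\setminus U$. Some guard $j=g(i)$ is not full and has $x_j<d_F(x)$, where $F$ is the set of her sensors with a positive margin.

Give $i$ zero, and make all other guarded traders rich. We split the pairs of step 3 so that every watched pair has a rich member, and every pair watched by $j$ has two:
\begin{itemize}
\item If $i=b_t$, make all sellers $\bar c_\ell$ rich, in every chain.
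\item If $i=s_t$, make all buyers $c_\ell$ rich, in every chain.
\item If $i\in\{b'_t,s'_t\}$, consider a chain in which the label $t$ occurs, say as $t_\ell$. It occurs there only once. Make $c_1,\dots,c_\ell$ and $\bar c_{\ell+1},\dots,\bar c_d$ rich. In the chains without the label $t$, make all buyers rich.
\end{itemize}

Take the completion with $J=\{j\}$, and change it in two ways to obtain $x'$. First, give each trader in $F$ slightly more than in $x$, so that the margins in $F$ stay positive and $d_F(x')>x_j$. These payoffs are below $h$, so the mates receive non-negative remainders. Second, give $j$ the smaller of $d_F(x')$ and the value of her block, and give the rest to $p_i$.

Each affected link has a rich member, namely an original or $\bar\imath$. So $x'\in D$. We have $\Delta_j(x')=d_F(x')$, and the other guards are unaffected, so $x'\in U$. Every contest has a rich member, so $x'\in U^0$. Finally, $x_j<x'_j\leq d_F(x')$, so $x'$ dominates $x$.

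(iii) Lemma~\ref{lem:order} gives $V\subseteq D$. By (i), no member of $V$ dominates a member of $U^0$, so $U^0\subseteq V$. Then $V\subseteq U$ by (ii).
\end{proof}

Say that a vertex $t$ is \emph{locked} at $x$ if $x_{b_t}\leq L_{b_t}$ and $x_{s_t}\leq L_{s_t}$. In that case $x(e_t)\leq4<w_{e_t}$. The next two lemmas show how $U$ encodes the arcs of $G$.

\begin{lemma}\label{lem:lock}
If $x\in U$ and $x(e_t)\leq w_{e_t}$, then $t$, or some vertex $u$ with $u\to t$, is locked at $x$.
\end{lemma}

\begin{proof}
Suppose that a guard $j$ watches a pair $e$ with $x(e)\leq h-19$. By (\ref{eq:links}), each of her $2n$ sensors on $e$ has margin at least $(h-1)-(x(e)+4)\geq14$. Thus $\Delta_j(x)\geq28n>h+1\geq x_j$. Since $x\in U$, she is full.

The $d+1\leq n$ pairs in the chain of $t$ receive at most $6+d(h+1)$ in total. So one of them receives at most
\[
h+1-\frac{h-5}{d+1}\leq h+1-\frac{25n-5}{n}\leq h-19.
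\]
Let $u$ be its label, so that $u=t$ or $u\to t$. The guards of $b'_u$ and $s'_u$ watch this pair, and hence are full. By (\ref{eq:links}), the pair $(b'_u,s'_u)$ receives at most $4\leq h-19$. So the guards of $b_u$ and $s_u$ are full too, and $u$ is locked by (\ref{eq:links}).
\end{proof}

A \emph{witness} of a vertex $u$ is a point $z\in U$ with $z_{b_u}=L_{b_u}$, $z_{s_u}=L_{s_u}$, and $z(e_t)\geq w_{e_t}$ for all $t\neq u$.

\begin{lemma}\label{lem:witness}
Every vertex $u$ has a witness. If $u\to t$, then every split of $w_{e_t}$ between $b_t$ and $s_t$ occurs at some witness of $u$.
\end{lemma}

\begin{proof}
Let $J$ consist of the guards of $b_u,s_u,b'_u,s'_u$, and give each of these four traders $i$ the payoff $L_i$. Make all other guarded traders rich, except that $b_t$ and $s_t$ receive the prescribed split if one is given.

The chain of $u$ contains the label $u$, and so does the chain of $t$ when a split is prescribed. In each of these chains, let the label $u$ be in position $\ell\in\{0,\dots,d\}$, and make $\bar c_1,\dots,\bar c_\ell$ and $c_{\ell+1},\dots,c_d$ rich. The pairs before position $\ell$ then have a rich seller, and those after it have a rich buyer. In all other chains, make all buyers rich. Conditions (a) and (b) hold, and the completion is the required witness.
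\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
For a kernel $K$, let $V_K$ be the set of all $x\in U$ such that
\begin{align*}
&x(e_t)\geq w_{e_t} &&\text{for all } t\notin K,\\
&x_{b_t}\geq L_{b_t}\ \text{ or }\ x_{s_t}\geq L_{s_t} &&\text{for all } t\in K.
\end{align*}
Since $L_{b_t}+L_{s_t}<w_{e_t}$, the set $V_K$ contains $U^0$, and a witness of $u$ lies in $V_K$ if and only if $u\in K$. In particular, the map $K\mapsto V_K$ is injective.

We claim that
\begin{equation}\label{eq:cover}
\text{every $x\in U\setminus V_K$ is dominated by a witness of a vertex in $K$.}
\end{equation}
If $x$ violates the condition for some $t\in K$, then any witness of $t$ dominates it via $e_t$. If it violates the condition for some $t\notin K$, choose $u\in K$ with $u\to t$. By Lemma~\ref{lem:witness}, a witness of $u$ dominates $x$ via $e_t$.

\medskip
First, we show that $V_K$ is stable. External stability follows from Lemma~\ref{lem:U}(ii) and (\ref{eq:cover}). For internal stability, suppose that $x'\in V_K$ dominates $x\in V_K$. By Lemma~\ref{lem:U}(i), it does so via a contest $e_t$. Then $x(e_t)<w_{e_t}$, so $t\in K$. Every $u$ with $u\to t$ lies outside $K$, and therefore is not locked at $x'$. By Lemma~\ref{lem:lock}, $t$ is locked at $x'$. Hence $x_{b_t}<L_{b_t}$ and $x_{s_t}<L_{s_t}$, contrary to $x\in V_K$.

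\medskip
Next, let $V$ be any stable set. By Lemma~\ref{lem:U}(iii), $V\subseteq U$. Let $K$ be the set of vertices $t$ for which no $x\in V$ satisfies
\begin{equation}\label{eq:win}
x_{b_t}>L_{b_t},\qquad x_{s_t}>L_{s_t},\qquad x(e_t)\leq w_{e_t}.
\end{equation}
By Lemma~\ref{lem:U}(i), a member of $V$ can dominate a witness of $u$ only via $e_u$. So $V$ contains all witnesses of all vertices in $K$. If $u\notin K$, then a member of $V$ dominates every imputation at which $u$ is locked. So only vertices in $K$ can be locked at points of $V$.

Suppose that $u\in K$ and $u\to t$. The witness of $u$ that splits $w_{e_t}$ equally lies in $V$. It satisfies (\ref{eq:win}) because $w_{e_t}/2>2$, so $t\notin K$. Conversely, suppose that $t\notin K$, and let $x\in V$ satisfy (\ref{eq:win}). Then $t$ is not locked at $x$. By Lemma~\ref{lem:lock}, some $u$ with $u\to t$ is locked at $x$, and so $u\in K$. Thus $K$ is a kernel.

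By (\ref{eq:cover}) and the internal stability of $V$, we have $V\subseteq V_K$. Both sets are stable, so they are equal.
\end{proof}

\begin{corollary}\label{cor}
The following hold even among markets whose associated two-sided market has a dominant diagonal.
\begin{enumerate}[(i)]
\item There is a network with twelve middlemen on which the markets without a stable set contain a non-empty open set of surplus vectors $(w_e)$.
\item For every integer $k\geq0$, some market with middlemen has exactly $k$ stable sets.
\item It is NP-hard to decide whether a market with an unrestricted number of middlemen has a stable set, even if the surpluses are integers written in unary.
\end{enumerate}
\end{corollary}

\begin{proof}
The directed triangle has no kernel, which gives (i) and the case $k=0$ of (ii). For $k\geq1$, take $k$ vertices with all arcs between distinct vertices; the kernels are the $k$ singletons. For (iii), give the contests surplus $5$ and all other listed pairs surplus $h$. This $G$-market can be written down in time polynomial in $n$, and it has a stable set if and only if $G$ has a kernel.
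\end{proof}

\section{Concluding remarks}\label{sec:conc}

The associated two-sided market of \citet{abs23} supplies optimal matchings and side-optimal core allocations for every market with middlemen. We have shown that it cannot supply stable sets, even when there is one middleman and its own core is stable. Moreover, unless $\mathrm{P}=\mathrm{NP}$, no condition that can be checked in polynomial time characterizes the markets with middlemen that have a stable set.

Several questions remain. Theorem~\ref{thm:kernel} uses a number of middlemen that grows with the digraph, and we do not know whether hardness or robust non-existence can be obtained with only one. The open set in Corollary~\ref{cor}(i) is relative to a fixed network; we make no claim about perturbations that create new profitable trades or new opportunities for mediation. Finally, both constructions rely on direct trade. It would be interesting to know whether a stable set always exists when all trade has to pass through a single middleman.

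\end{document}
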